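# An adaptive proximal method with memory for variational inequalities with an inexact oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a proximal method that finds strong solutions of monotone Lipschitz variational inequalities in Euclidean space when the field is known with an arbitrary relative error $\alpha<1$. The method does not use the Lipschitz constant. Up to logarithmic factors, it reaches accuracy $\varepsilon$ in $\varepsilon^{-\pi/(2\arccos\alpha)}$ oracle calls. No deterministic method has a smaller exponent, even for weak solutions. Under an absolute error $\delta$ the method reaches a residual $O(\delta)$, so errors do not accumulate. A second method treats absolute errors for Hölder fields and non-Euclidean norms.

---

Variational inequalities (VIs) give a common description of convex optimization, saddle point problems and equilibrium models [1]. The field of such a problem is often computed only approximately, and one needs to know how much error a method can tolerate and at what cost.

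The standard solvers descend from Korpelevich's extragradient method [2] and Nemirovski's mirror prox [3]. Stonyakin, Gasnikov, Dvurechensky and Titov [4] (see also [5]) made mirror prox adaptive. Their method needs $O(1/\varepsilon)$ iterations without knowing the Lipschitz constant, and it admits an inexact oracle. Their guarantee has two limitations. First, it concerns an average over the iterates and so yields a weak solution. Under an absolute error $\delta$, it implies only a strong gap of order $\sqrt\delta$. Second, the worst oracle error is added to the final bound, so a fixed relative error leaves a term that does not tend to zero.

Later work addressed these points in part. With an exact oracle, anchored methods find Euclidean strong solutions at the rate $1/\varepsilon$ [6–8]. Recursive regularization handles unbiased stochastic noise [9, 10]. Hybrid proximal methods allow relative errors in the proximal subproblem, but their correction step uses a true element of the operator or of its enlargement [11]. The closest work on relative errors in the field itself is [12]. It proves linear convergence of descent-ascent and extragradient methods on strongly monotone problems when $\alpha$ is below a threshold, and this threshold vanishes as the condition number grows.

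We remove both limitations in the Euclidean case. For every $\alpha\in[0,1)$, the optimal exponent of $1/\varepsilon$ is
$$
p=p(\alpha)=\frac{\pi}{2\arccos\alpha},
$$
for strong and weak solutions alike (Theorems 2 and 3). The exponent of [4] is $p(0)=1$, and for instance $p(1/2)=3/2$. The range of $\alpha$ cannot be enlarged, since for $\alpha=1$ an oracle on $\mathbb R^n$ may always return zero. To our knowledge, no dimension-free polynomial bound on the monotone class was known for any fixed $\alpha>0$.

Let $Q\subset\mathbb R^n$ be closed and convex, and let $g:Q\to\mathbb R^n$ be continuous and monotone. The *strong* VI asks for $x_*\in Q$ with
$$
\langle g(x_*),x_*-x\rangle\le0\qquad\forall x\in Q. \tag{1}
$$
Equivalently, $0\in A(x_*)$ for the monotone operator $A=g+\mathcal N_Q$, where $\mathcal N_Q$ is the normal cone. We are given $x^0\in Q$ and $R>0$ such that $\|x^0-x_*\|\le R$ for some solution $x_*$. Accuracy is measured by the *residual*
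$$
r(x)=\min\{\|a\|_*:\ a\in A(x)\},
$$
which equals $\|g(x)\|_*$ at interior points. If $Q$ has finite diameter $D$, one may take $R=D$, and the residual bounds both the weak and the strong gap:
$$
\max_{x\in Q}\langle g(x),\hat x-x\rangle\le\max_{x\in Q}\langle g(\hat x),\hat x-x\rangle\le D\,r(\hat x). \tag{2}
$$

Up to and including Theorem 3, the norm is Euclidean and $g$ is $L$-Lipschitz. For a target accuracy $\varepsilon>0$, the oracle returns any vector $\tilde g(x)$ with
$$
\|\tilde g(x)-g(x)\|\le\alpha\max\{r(x),\varepsilon\},\qquad 0\le\alpha<1. \tag{3}
$$
A mixed error $\alpha_0r(x)+\delta$ is covered by $\alpha=\alpha_0+\delta/\varepsilon$. The map $\tilde g$ need not be continuous or monotone. Let $G$ be an upper bound on $\|\tilde g(x^0)-g(x^0)\|$. By (3), the computable value $G=\frac{\alpha}{1-\alpha}(\|\tilde g(x^0)\|+\varepsilon)$ is always admissible.

For $0<\beta\le1$ we use the binomial expansion
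$$
(1-t)^\beta=1-\sum_{j\ge1}b_jt^j,\qquad b_1=\beta,\quad b_{j+1}=\frac{j-\beta}{j+1}\,b_j. \tag{4}
$$
The $b_j$ are nonnegative and sum to one. They are the Grünwald–Letnikov weights of a fractional derivative [13]. Our method centres each proximal step at an average of all earlier iterates, formed with a damped version of these weights.

**Algorithm 1 (adaptive proximal method with memory).** The input is $\varepsilon,\alpha,R,G,x^0$. Start with $s=2$.

1. Set
$$
m=\frac{1-\alpha}{s},\qquad \beta=\frac2\pi\arccos(\alpha+m),\qquad H=\frac{2^{s-2}\varepsilon}{R},
$$
$$
\tau=(2^{-s}m)^{1/\beta},\qquad q=\sqrt{1-\tau},\qquad N=\Big\lceil\frac2\tau\ln\frac{8HR+4G}{m\varepsilon}\Big\rceil .
$$
2. For $k=1,\dots,N$ compute
$$
z^k=x^0+\sum_{j=1}^{k-1}b_jq^{2j}(x^{k-j}-x^0),
$$
$$
x^k=\arg\min_{x\in Q}\Big\{\langle\tilde g(x^{k-1}),x\rangle+\frac H2\|x-z^k\|^2\Big\}.
$$
3. If $\|\tilde g(x^k)-\tilde g(x^{k-1})+H(z^k-x^k)\|\le(1+\alpha)\varepsilon$ for some $k$, return $\hat x=x^k$.
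4. Otherwise increase $s$ by one and go to step 1.

Each value of $k$ costs one oracle call and one projection. We count only these operations, although forming $z^k$ also requires the stored iterates. By the optimality condition in step 2,
$$
a^k:=g(x^k)-\tilde g(x^{k-1})+H(z^k-x^k)\in A(x^k). \tag{5}
$$

The analysis uses square-summable sequences indexed by $\mathbb Z$, with the shift $(Zu)_k=u_{k-1}$. A continuous function $f$ on the unit circle with $f(\bar\zeta)=\overline{f(\zeta)}$ defines a real convolution operator $f(Z)$. By Parseval's identity, bounds on $|f|$ and $\operatorname{Re}f$ give the corresponding bounds on $\|f(Z)u\|$ and $\langle f(Z)u,u\rangle$.

The following lemma is a multiplier argument in the tradition of Zames and Falb [14]. Such arguments were applied to optimization and games in [15, 16]. The cosine in it is familiar from coercivity estimates for fractional derivatives [17].

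**Lemma.** *Let $q,\beta\in(0,1)$, $H>0$ and $c=\cos(\pi\beta/2)$. Let vectors $h^k,a^k$ satisfy $\langle a^k-a^l,h^k-h^l\rangle\ge0$ for all $k,l\in\mathbb Z$. Suppose that $u_k=q^{-k}h^k$ and $v_k=q^{-k}a^k$ are square summable, and put $w=H(I-qZ)^\beta u$. Then*
$$
\|v+w\|\ge c\max\{\|v\|,\|w\|\}. \tag{6}
$$

*Proof.* Let $P=\frac{q}{1+q^2}(Z+Z^{-1})$. The matrix $(\pi_{kl})$ of any power $P^j$ is symmetric, nonnegative and banded. Since $P$ fixes the sequence $(q^{-k})$, we have $\sum_l\pi_{kl}q^{-l}=q^{-k}$. Therefore
$$
\langle(I-P^j)u,v\rangle=\sum_{k,l}\pi_{kl}q^{-k-l}\langle h^k-h^l,a^k\rangle
=\frac12\sum_{k,l}\pi_{kl}q^{-k-l}\langle h^k-h^l,a^k-a^l\rangle\ge0,
$$
and the sums converge absolutely.

Put $\psi(\zeta)=(1-q\zeta)^\beta$, and let $b_j'$ be the coefficients (4) for the exponent $\beta/2$. Then
$$
|\psi|(Z)=(1+q^2)^{\beta/2}(I-P)^{\beta/2}=(1+q^2)^{\beta/2}\sum_{j\ge1}b_j'(I-P^j).
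$$
Hence the orthogonal operator $U=(|\psi|/\psi)(Z)$ satisfies $\langle Uw,v\rangle=H\langle|\psi|(Z)u,v\rangle\ge0$. Since $|\arg\psi|\le\pi\beta/2$, it also satisfies $\langle Uy,y\rangle\ge c\|y\|^2$ for all $y$. Thus
$$
\langle U(v+w),v\rangle\ge c\|v\|^2,\qquad \langle Uw,v+w\rangle\ge c\|w\|^2,
$$
and the Cauchy–Schwarz inequality gives (6). ∎

**Theorem 1.** *At any stage of Algorithm 1 with $H\ge8L/m$, we have $\min_{1\le k\le N}\|a^k\|\le\varepsilon$.*

*Proof.* Suppose that $\|a^k\|>\varepsilon$ for $1\le k\le N$. Put $e^k=\tilde g(x^k)-g(x^k)$. By (3) and (5), $\|e^k\|\le\alpha\|a^k\|$ for these $k$. Also $\|e^0\|\le G$.

For the purposes of the proof, we extend the trajectory to all of $\mathbb Z$. Set $h^k=x^k-x_*$ for $1\le k\le N$, and $h^k=a^k=0$ for $k\le0$. For $k>N$ define $h^k$ and $a^k$ recursively by
$$
a^k=H\Big(\sum_{j\ge1}b_jq^{2j}h^{k-j}-h^k\Big)\in A(x_*+h^k). \tag{7}
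$$
This is a continuous strongly monotone VI, so it has a solution. All pairs $(x_*+h^k,a^k)$ lie on the graph of $A$ and so satisfy the monotonicity hypothesis of the lemma. Define $u,v,w$ as there.

For $k>N$, (7) and $\langle a^k,h^k\rangle\ge0$ give $\|u_k\|\le\sum_jb_jq^j\|u_{k-j}\|$. Since $\sum_jb_jq^j\le q$, summation gives
$$
(1-q)\sum_{k\le K}\|u_k\|\le\sum_{k\le N}\|u_k\|\qquad\text{for every }K>N.
$$
Thus $u$ and $w$ are square summable. Moreover, $v_k=-w_k$ outside $1\le k\le N$. The lemma therefore applies, with $c=\alpha+m$.

For $1\le k\le N$, (5) and the definition of $z^k$ give
$$
(v+w)_k=q^{-k}\Big[\big(g(x^k)-g(x^{k-1})\big)-e^{k-1}+H\sigma_k(x^0-x_*)\Big], \tag{8}
$$
where $\sigma_k=1-\sum_{j<k}b_jq^{2j}$. By (4), $0\le\sigma_k\le\tau^\beta+q^{2k}$. Put $W=(\sum_{k=1}^Nq^{-2k})^{1/2}$. We bound the norms of the three sequences on the right of (8).

- On the unit circle, $|1-\zeta/q|=|1-q\zeta|/q\le2|1-q\zeta|^\beta/q$. So the first has norm at most
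$$
L\|(I-Z/q)u\|+\frac{LR}q\le\frac1q\Big(\frac{2L}H\|w\|+LR\Big).
$$
The term $LR$ accounts for $k=1$.
- The second has norm at most $(\alpha\|v\|+G)/q$.
- The third has norm at most $HR(\tau^\beta+q^N)W$, because $\sum_{k=1}^Nq^{2k}=q^{2N+2}W^2$.

Add these bounds, multiply by $q$, and use (6), $L\le H$ and $q^NW\ge1$. This gives
$$
\Big(qc-\alpha-\frac{2L}H\Big)\frac{\|v+w\|}{c}\le\big[HR\tau^\beta+q^N(2HR+G)\big]W. \tag{9}
$$
We have $1-q\le\tau\le m/4$ and $2L/H\le m/4$, so $qc-\alpha-2L/H\ge m/2$. By (6), the left side of (9) is at least $m\|v\|/2>m\varepsilon W/2$.

On the right, $HR\tau^\beta=m\varepsilon/4$. The choice of $N$ and $q^N\le e^{-\tau N/2}$ give $q^N(2HR+G)\le m\varepsilon/4$. So the right side is at most $m\varepsilon W/2$, a contradiction. ∎

We now count the oracle calls. Put $\kappa=2+LR/\varepsilon$. Below, $C_\alpha$ denotes constants that depend only on $\alpha$ and stay bounded when $\alpha$ is bounded away from one.

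The vector tested in step 3 is $a^k+e^k$. If $\|a^k\|\le\varepsilon$, its norm is at most $(1+\alpha)\varepsilon$. By Theorem 1, the method therefore stops no later than the first stage $s_*$ with $2^{s_*}/s_*\ge32\kappa/(1-\alpha)$. For this stage, $s_*\le C_\alpha\ln\kappa$ and $2^{s_*}\le C_\alpha\kappa\ln\kappa$.

Concavity of $\arccos$ on $[0,1]$ gives $\arccos(\alpha+m)\ge(1-1/s)\arccos\alpha$, that is, $1/\beta\le ps/(s-1)$. Since $s2^s\le8^{s-1}$ for $s\ge2$,
$$
\frac1\tau\le\Big(\frac{s2^s}{1-\alpha}\Big)^{ps/(s-1)}\le\Big(\frac{8s2^s}{(1-\alpha)^2}\Big)^p .
$$
Stage $s\le s_*$ thus takes at most $C_\alpha(s2^s)^p\ln(\kappa+G/\varepsilon)$ calls, and these bounds at least double from one stage to the next.

Finally, the output satisfies
$$
r(\hat x)\le(1+\alpha)\varepsilon+\|\tilde g(\hat x)-g(\hat x)\|. \tag{10}
$$
Together with (3), this proves the main result.

**Theorem 2.** *Let $g$ be monotone and $L$-Lipschitz, and let the oracle satisfy (3). Algorithm 1, which does not use $L$, stops after at most*
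$$
C_\alpha\,\big(\kappa\ln^2\kappa\big)^{\frac{\pi}{2\arccos\alpha}}\,\ln\Big(\kappa+\frac G\varepsilon\Big),\qquad \kappa=2+\frac{LR}{\varepsilon}, \tag{11}
$$
*oracle calls. Its output satisfies $r(\hat x)\le\frac{1+\alpha}{1-\alpha}\,\varepsilon$.*

**Remark 1.** Suppose the error is absolute: $\|\tilde g-g\|\le\delta$. For any $\varepsilon>\delta$, take $\alpha=\delta/\varepsilon$ and $G=\delta$. Then (10) gives
$$
r(\hat x)\le\varepsilon+2\delta .
$$
By (2), the additive dependence on the error that [4] obtains for an average now holds for the strong gap at a single point. For example, a residual $4\delta$ costs $(LR/\delta)^{3/2}$ calls up to logarithms, and the exponent tends to one as $\varepsilon/\delta$ grows. For $\delta\le LR$, no method can guarantee a residual below $\delta$, because the fields $Lx\pm\delta$ on $\mathbb R$ share the oracle $Lx$.

**Remark 2.** Suppose $g$ is $\mu$-strongly monotone and the error is at most $\alpha r(x)$. Then $\|x-x_*\|\le r(x)/\mu$, so one run with $\varepsilon=\frac{1-\alpha}{1+\alpha}\cdot\frac{\mu R}2$ halves $R$. From the second run on, $G=\alpha\mu R$ is admissible. Restarts therefore converge linearly for every $\alpha<1$ and every condition number, with $(L/\mu)^p$ calls per halving up to logarithms.

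The exponent in (11) cannot be improved, even for the weak gap. The proof combines a resisting oracle, as in [18], with an operator whose spectrum lies in a prescribed region of the plane, as in [19]. Here the region is an obtuse sector, which a relative error allows a monotone field to imitate.

**Theorem 3.** *Let $0\le\alpha<1$, $L,R>0$, $N\ge1$ and $n\ge2N+2$. Let $Q\subset\mathbb R^n$ be the ball of radius $R$ centred at the origin. Consider any deterministic method that makes $N$ oracle calls and returns $\hat x\in Q$. There are an affine monotone $L$-Lipschitz field $g$ with a zero in $Q$, and an oracle with $\|\tilde g(x)-g(x)\|\le\alpha r(x)$, for which*
$$
\max_{x\in Q}\langle g(x),\hat x-x\rangle\ge\frac{(1-\alpha^2)^3}{5\cdot10^4}\cdot\frac{LR^2}{(N+2)^{1/p}} .
$$

*Proof.* Put
$$
\beta=\frac1p,\quad \gamma=\sqrt{1-\alpha^2},\quad \Theta=\frac\pi2+\arcsin\alpha,\quad t=1-\frac1{N+2},\quad \mu=\frac{(1-t)^\beta}t .
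$$
Then $\Theta=\pi-\pi\beta/2$ and $(N+2)^{-\beta}\le\mu\le2$. By rescaling the field, we may assume $L=4/\gamma$.

*Two convolution operators.* On the unit circle let $\phi(\zeta)=\mu-\zeta(1-\zeta^{-1})^\beta$. For $\zeta=e^{\pm i\omega}$ with $0<\omega\le\pi$,
$$
|\arg(\phi-\mu)|=(\pi-\omega)(1-\beta/2)\le\Theta .
$$
So $\phi-\mu$ avoids the interior of the convex cone $K=\{z:|\arg z|\ge\Theta\}\cup\{0\}$. This cone contains the disc of radius $\mu\gamma$ about $-\mu$. Hence $\operatorname{dist}(\phi,K)\ge\mu\gamma$, since otherwise $\phi-\mu$ would be the sum of a point of $K$ and an interior point of $K$. Write $\varphi=\arg\phi$. A circular arc from $\phi$ to $K$ has length at least this distance, so $|\phi|(\Theta-|\varphi|)\ge\mu\gamma$.

Set $\vartheta=(\varphi/\Theta)\arcsin\alpha$ and $\chi=\phi\,e^{-i\vartheta}/\cos\vartheta$. Then
$$
|\phi-\chi|=|\chi|\,|\sin\vartheta|\le\alpha|\chi|,\qquad |\chi|\le|\phi|/\gamma\le L,
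$$
$$
\operatorname{Re}\chi\ge|\phi|\cos\frac{\pi\varphi}{2\Theta}\ge|\phi|\Big(1-\frac{|\varphi|}\Theta\Big)\ge\frac{\mu\gamma}\pi .
$$
The operators $B=\chi(Z)$ and $\tilde B=\phi(Z)$ on real $\ell_2(\mathbb Z)$ therefore satisfy
$$
\|(\tilde B-B)u\|\le\alpha\|Bu\|,\qquad\|B\|\le L,\qquad\langle Bu,u\rangle\ge\frac{\mu\gamma}\pi\|u\|^2. \tag{12}
$$

Let $E_k$ be the space of sequences that vanish at all indices greater than $k$. From
$$
(\tilde Bu)_i=\mu u_i-u_{i-1}+\sum_{j\ge1}b_ju_{i-1+j}
$$
we get $\tilde BE_k\subset E_{k+1}$. Let $\xi_i$ be proportional to $t^{|i|}$, with $\|\xi\|=\gamma^2R/8$. The choice of $\mu$ gives $\tilde B\xi\in E_0$. Also $\|(I-Z)\xi\|\le\frac{1-t}t\|\xi\|$, so Parseval's identity and Hölder's inequality give
$$
\gamma\|B^*\xi\|\le\|\tilde B\xi\|\le\mu\|\xi\|+\|(I-Z)\xi\|^\beta\|\xi\|^{1-\beta}\le2\mu\|\xi\|. \tag{13}
$$

*The oracle.* After $k$ answers we maintain a linear isometry $T$ from a subspace of $\mathbb R^n$ of dimension at most $2k$ into $E_k$. Given the next query $x$, extend $T$ so that its domain contains $x$ and its range stays in $E_k$. This is possible because $E_k$ is infinite-dimensional. Next extend $T$ by at most one dimension so that its range contains $\tilde B(Tx-\xi)\in E_{k+1}$. Answer with the preimage of this vector.

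After the last call, extend $T$ in the same way so that $T\hat x\in E_N$. Then extend it so that $\xi=Tx_*$ for some $x_*$, and finally to all of $\mathbb R^n$. Define
$$
g(x)=T^*B(Tx-\xi),
$$
and set $\tilde g=g$ at points that were not queried. By (12), $g$ is $L$-Lipschitz and $(\mu\gamma/\pi)$-strongly monotone, and $g(x_*)=0$.

*Admissibility of the answers.* At a query $x$, put $u=Tx-\xi$ and $\Pi=I-TT^*$. Since $\Pi\tilde Bu=0$,
$$
\|\tilde g(x)-g(x)\|^2=\|(\tilde B-B)u\|^2-\|\Pi Bu\|^2\le\alpha^2\big(\|Bu\|^2-\|\Pi Bu\|^2\big)=\alpha^2\|g(x)\|^2 .
$$
It remains to check that $r=\|g\|$ on the boundary of $Q$. If $\|x\|=R$, then $\|u\|\ge7R/8$, and (12) and (13) give
$$
\langle g(x),x\rangle=\langle Bu,u\rangle+\langle u,B^*\xi\rangle\ge\mu\gamma R\|u\|\Big(\frac7{8\pi}-\frac14\Big)>0 .
$$
So adding a normal vector cannot shorten $g(x)$.

*The gap.* Since $T\hat x\in E_N$ and $t^{N+1}\ge1/e$,
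$$
\|\hat x-x_*\|^2\ge\sum_{i>N}\xi_i^2=\frac{t^{2N+2}}{1+t^2}\|\xi\|^2\ge\frac{\gamma^4R^2}{960}.
$$
At $y=(\hat x+x_*)/2\in Q$, using $L=4/\gamma$, we obtain
$$
\langle g(y),\hat x-y\rangle\ge\frac{\mu\gamma}{4\pi}\|\hat x-x_*\|^2\ge\frac{\mu\gamma^6LR^2}{15360\,\pi}.
$$
This implies the stated bound. ∎

We close with purely absolute errors, $\|\tilde g-g\|_*\le\delta$. Here the logarithms in (11) can be moved from the number of calls to the error term, and Hölder fields and other norms can be covered as well. The construction adapts the increasing regularization of [9, 10] and uses the method of [4] as a subroutine.

Let $\frac12\|\cdot\|^2$ be differentiable, with gradient $J$, and $\Omega^{-1}$-strongly convex with respect to $\|\cdot\|$. The Euclidean norm has $\Omega=1$. The $\ell_a$ norm with $1<a\le2$ has $\Omega=1/(a-1)$, and $\ell_1$ is within a constant factor of a norm with $\Omega=O(\ln n)$. Assume that
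$$
\|g(x)-g(y)\|_*\le L_\nu\|x-y\|^\nu\qquad\text{for some }\nu\in(0,1].
$$

We use Algorithm 2 and Theorem 3 of [4] in the following form, whose proof does not need $Q$ to be bounded. Let $V$ be the Bregman divergence of a prox-function minimized at $z\in Q$, and let a field $F$ satisfy
$$
\langle F(y)-F(x),y-x'\rangle\le\Lambda\big(V(y,x)+V(x',y)\big)+\Delta\qquad\forall x,y,x'\in Q. \tag{14}
$$
Start the method at $z$, with tolerance $\Delta$ in its acceptance test and an initial constant $L^0\le2\Lambda$. Without knowing $\Lambda$, it produces points $y^k\in Q$ and constants $L^k\le2\Lambda$ such that
$$
\frac1{S_N}\sum_{k=1}^N\frac{\langle F(y^k),y^k-x\rangle}{L^k}\le\frac{V(x,z)}{S_N}+\Delta\quad\forall x\in Q,\qquad S_N=\sum_{k=1}^N\frac1{L^k}. \tag{15}
$$
Each iteration halves the trial constant once, so $N$ iterations take $O(N+\ln(2\Lambda/L^0))$ calls.

**Algorithm 2 (absolute errors).** The input is $\varepsilon,\delta,R,x^0$. Put $z_0=x^0$ and $\rho_0=\varepsilon$. For $j=0,1,\dots$ do the following.

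1. Set $\lambda_j=2^{-j}R/\varepsilon$, $\ \eta_j=\max\{\Omega\delta,\ \varepsilon/(j+1)^2\}$ and $\theta_j=\lambda_j\eta_j^2/\Omega$.
2. If $j\ge1$, compute $\hat x=\arg\min_{x\in Q}\{\langle\tilde g(z_j),x\rangle+\|x-z_j\|^2/(2\lambda_j)\}$. Return it if
$$
\|\tilde g(\hat x)-\tilde g(z_j)-J(\hat x-z_j)/\lambda_j\|_*\le6\rho_j .
$$
3. Run the subroutine on $F=\tilde g+J(\cdot-z_j)/\lambda_j$ with the prox-function $\frac12\|\cdot-z_j\|^2$, $\Delta=2\theta_j$ and $L^0=1/\lambda_j$, until $S_N\ge\lambda_j^2\rho_j^2/(8\theta_j)$. Put $z_{j+1}=S_N^{-1}\sum_ky^k/L^k$.
4. Put $\rho_{j+1}=\rho_j+12\eta_j$. For the Euclidean norm, put $\rho_{j+1}=(\rho_j^2+36\eta_j^2)^{1/2}$ instead.

**Theorem 4.** *Let $\kappa_\nu=\Omega(2+L_\nu R^\nu/\varepsilon)$. Algorithm 2, which uses neither $\nu$ nor $L_\nu$, stops after $O(\Omega\,\kappa_\nu^{2/(1+\nu)})$ oracle calls with*
$$
r(\hat x)=O(\varepsilon+\Omega\,\delta\ln\kappa_\nu).
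$$
*For the Euclidean norm, $r(\hat x)=O(\varepsilon+\delta\sqrt{\ln\kappa_\nu})$. The implied constants depend only on $\nu$.*

*Proof.* We first verify (14). Put $d^2=\|y-x\|^2+\|y-x'\|^2$, so that $d^2\le2\Omega(V(y,x)+V(x',y))$. By the weighted inequality between the arithmetic and geometric means, the contribution of $\tilde g$ to the left side of (14) is at most
$$
L_\nu d^{1+\nu}+2\delta d\le\Big(L_\nu^{\frac2{1+\nu}}\theta_j^{-\frac{1-\nu}{1+\nu}}+\frac1{\Omega\lambda_j}\Big)d^2+2\theta_j .
$$
By the three-point identity for $V$, the regularizer contributes at most $(V(y,x)+V(x',y))/\lambda_j$ (compare [20]). Thus (14) holds with $\Lambda=\Lambda_j$, where
$$
\lambda_j\Lambda_j=3+2\big((j+1)^22^{-j\nu}\kappa_\nu\big)^{2/(1+\nu)}. \tag{16}
$$

Let $y_j$ solve the VI for the exact field $g+J(\cdot-z_j)/\lambda_j$, and put $a_j=J(z_j-y_j)/\lambda_j$. Then $a_j\in A(y_j)$ and $\|y_j-z_j\|=\lambda_j\|a_j\|_*$. We show by induction that $\|a_j\|_*\le\rho_j$. For $j=0$, the inequality $\langle a_0,y_0-x_*\rangle\ge0$ gives $\|y_0-z_0\|\le R$, as required.

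Assume the claim for $j$. Let $\sigma^2$ be the mean of $\|y^k-y_j\|^2$ with the weights in (15). Strong monotonicity and (15) at $x=y_j$ give
$$
\frac{\sigma^2}{\Omega\lambda_j}-\delta\sigma\le6\theta_j .
$$
Hence $\|z_{j+1}-y_j\|\le\sigma\le3\lambda_j\eta_j=6\lambda_{j+1}\eta_j$. Monotonicity of $A$ at $y_j$ and $y_{j+1}$ now yields
$$
\Big\langle a_{j+1}-a_j,\ \frac{z_{j+1}-y_{j+1}}{\lambda_{j+1}}\Big\rangle\le6\eta_j\|a_{j+1}-a_j\|_* .
$$
The left side is at least $\|a_{j+1}\|_*(\|a_{j+1}\|_*-\|a_j\|_*)$, which implies $\|a_{j+1}\|_*\le\|a_j\|_*+12\eta_j$. In the Euclidean case the left side equals $\langle a_{j+1}-a_j,a_{j+1}\rangle$, so
$$
\|a_{j+1}\|^2-\|a_j\|^2\le12\eta_j\|a_{j+1}-a_j\|-\|a_{j+1}-a_j\|^2\le36\eta_j^2 .
$$
This completes the induction.

For $j\ge1$ we have $\rho_j\ge\max\{\varepsilon,\Omega\delta\}$. Once $2^{j\nu}\ge3\kappa_\nu$, we also have $\Omega L_\nu(3\lambda_j\rho_j)^\nu\le\rho_j$. Comparing the optimality conditions for $\hat x$ and $y_j$ then gives
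$$
\|\hat x-y_j\|\le\Omega\lambda_j\|\tilde g(z_j)-g(y_j)\|_*\le2\lambda_j\rho_j .
$$
So $\|\hat x-z_j\|\le3\lambda_j\rho_j$, and the norm tested in step 2 is at most $\rho_j+2\delta+3\rho_j\le6\rho_j$. The method therefore stops at some $j=O(\ln\kappa_\nu)$.

Whenever it stops, $r(\hat x)\le6\rho_j+\delta\le7\rho_j$. Step 4 gives $\rho_j\le21\varepsilon+12j\Omega\delta$, and $\rho_j^2\le40\varepsilon^2+36j\delta^2$ in the Euclidean case. This proves the residual bounds.

Finally, $\rho_j\le33(j+1)^2\eta_j$, so stage $j$ takes $O(\Omega(j+1)^4\lambda_j\Lambda_j)$ calls. Summing over $j$ with (16) gives the stated number of calls. ∎

**Remark 3.** For a Euclidean Lipschitz field, Theorem 4 gives the residual $O(\varepsilon+\delta\sqrt{\ln\kappa})$ in $O(\kappa)$ calls, which is the rate of [4]. Remark 1 removes the factor $\sqrt{\ln\kappa}$ at the price of a larger exponent. We do not know whether one method can have both properties. We also leave open the exact logarithmic factors in (11) and the optimal exponent for relative errors in non-Euclidean norms.
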